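\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}

\title{Which missingness indicators can a good imputation use?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully conditional specification (FCS) imputes each variable by a regression on the others. N\"af, Scornet and Josse showed that this regression identifies the right distribution if the data are missing at random (MAR), a single variable is imputed, and the other variables are already correctly imputed. We relax all three restrictions. We let each regression use any subset of the missingness indicators, allow blocks of variables, and find the exact assumption under which the regressions are correct. MAR, no self-censoring and Robins' permutation model are special cases. For a large class of choices of indicators, the true law is the only stationary imputation, and population FCS reaches it geometrically fast from any start. Convergence needs only overlap for categorical data, and boundedness conditions otherwise. Our main theorem is a complete classification for categorical data: FCS converges for every positive observed law if and only if the variables form ordered layers, each using all indicators of earlier layers, none of later layers, and either all or none of the other indicators of its own layer. Finally, we give a choice of indicators for which every regression is correct and yet the data distribution cannot be recovered.
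\end{abstract}

\section{Introduction}

This paper concerns the assumptions under which fully conditional specification (FCS) recovers the distribution of an incomplete data set. FCS, best known through MICE \citep{mice}, visits the variables in turn. It regresses $X_j$ on the other variables $X_{-j}$ in the rows where $X_j$ is observed, and redraws the missing values of $X_j$ from the fit. Let $M_j$ indicate that $X_j$ is missing. The main result of \citet[Proposition 2.4]{NSJ} is that, if the data are missing at random (MAR),
\begin{equation}\label{eq:source}
p(x_j\mid x_{-j},M_j=0)=p(x_j\mid x_{-j}).
\end{equation}
This result assumes MAR, treats one variable at a time, and applies only once $X_{-j}$ has been correctly imputed. Analysts who doubt MAR often add some of the indicators $M_k$ to the regression for $X_j$. We call the choice of indicators in the $d$ regressions a \emph{design}. There are $2^{d(d-1)}$ designs, and \eqref{eq:source} concerns the empty one. We ask three questions.

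First, what does FCS identify under a given design? We attach to each design $N$ a condition, $N$-MAR, which is sufficient for all its regressions to be correct and, under overlap, also necessary (Proposition~\ref{prop:id}). The result covers blocks of variables. Under MAR it shows that \eqref{eq:source} extends to every block, provided the regression is trained on the rows in which the block is \emph{not entirely missing}.

Second, is it necessary to start from a correct imputation? For a class of at least $2^{d(d-1)/2}$ \emph{ordered} designs it is not. The true law is then the only stationary imputation, and under boundedness conditions FCS converges to it geometrically, whatever the start and the visiting order (Theorem~\ref{thm:conv}). Some restriction on the design is needed, since two different $N$-MAR laws can produce the same observed data (Proposition~\ref{prop:counter}).

Third, which designs can be used on every data set? For categorical data we answer this completely (Theorem~\ref{thm:class}). FCS converges for every positive observed law if and only if the design is \emph{layered}. For any other design there is an open set of observed laws on which the regressions contradict each other, although each of them is saturated.

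Section~\ref{sec:main} states these results. Section~\ref{sec:compare} relates them to known identified models, Section~\ref{sec:impl} draws practical consequences, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendix.

\subsection{Related Work}

The identity \eqref{eq:source} also appears in \citet{Ren}. For binary data, they show that the design with all indicators is correct under no self-censoring (NSC), a model due to \citet{Shpitser} and \citet{SR17} and studied further by \citet{Malinsky}. \citet{Tompsett} recommend that design as a default, and \citet{Beesley} derive approximate regressions involving indicators. We know of no earlier analysis of all designs.

The convergence of FCS with parametric regressions is studied by \citet{Liu} and \citet{Zhu}. The closest nonparametric result is that of \citet{ZN}, for the empty design and single variables. They show that each step increases the conditional entropy of the pattern given the data, a criterion also used by \citet{Yu}. They deduce that there is at most one fixed point, and prove convergence in total variation, without a rate, if the iterates are precompact. Their sufficient condition for precompactness asks the fitted conditionals to be uniformly bounded, minorized and equicontinuous. We use their entropy argument in one part of our proof. In their setting, Theorem~\ref{thm:conv} keeps only the upper bound on the conditionals and gives a geometric rate. In exchange, it assumes that a MAR law with densities bounded above and below fits the observed data.

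Recovering the full law from the observed law is classical under MAR \citep{GLR}, NSC \citep{SR17} and permutation missingness \citep{Robins}. \citet{SR18} combine such assumptions block by block. The models attached to layered designs are instances of their construction, and the existence part of Theorem~\ref{thm:class} follows it. What we add is that these models are the stationary points of FCS, that FCS converges to them, and that no other design fits every observed law. \citet{Chen} identifies each pattern from a pool of other patterns along an acyclic graph. In FCS, patterns may serve as donors for each other, and one pattern may receive different pools for different variables. \citet{Saki} study a related saturation question for missing data graphs on finite tables.

\subsection{Notation and Motivating Examples}

Let $X$ take values in $\X=\X_1\times\dots\times\X_d$, with a dominating product measure $\mu=\bigotimes_j\mu_j$. Every nonzero $\sigma$-finite measure is equivalent to a probability measure, so we take each $\mu_j$ to be a probability measure, uniform if $\X_j$ is finite. We identify a pattern with its \emph{set of missing coordinates}, so that $M\subseteq[d]=\{1,\dots,d\}$. Let $\M$ be the set of patterns of positive probability, and let $p_m(x)$ be the density of $(X,M)$ at $(x,m)$. Relations between functions hold $\mu$-almost everywhere, and $\|\cdot\|$ is the $L^2(\mu)$ norm of a scalar or vector valued function.

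For $S\subseteq[d]$, the operator $I_S$ integrates out $x_S$. These operators are orthogonal projections in $L^2(\mu)$, and $I_SI_{S'}=I_{S\cup S'}$. A function is \emph{free of $x_S$} if it equals a function of $x_{-S}$. Since $\mu$ is a product, this holds as soon as it is free of $x_j$ for each $j\in S$. The \emph{observed law} is $f=(f_m)_{m\in\M}$, where $f_m=I_mp_m$. A \emph{completion} of $f$ is a family $q=(q_m)_{m\in\M}$ with $q_m\ge0$ and $I_mq_m=f_m$. It is the law of an imputed row together with its pattern. We call $q$ \emph{positive} if $q_m>0$ for all $m\in\M$.

\begin{example}\label{ex:block}
In Example 2 of \citet{NSJ}, $\X=[0,1]^3$ and the patterns $\emptyset$, $\{2\}$, $\{3\}$, $\{1,2\}$ have conditional probabilities $(x_1+x_2)/3$, $(1-x_1)/3$, $(1-x_2)/3$, $1/3$. They show that no mixture of the patterns $\emptyset$ and $\{3\}$, which observe both $X_1$ and $X_2$, yields $p(x_1,x_2\mid x_3)$. If we add the pattern $\{2\}$, the three probabilities sum to the constant $2/3$. The pooled rows then have exactly the required conditional distribution.
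\end{example}

\begin{example}\label{ex:one}
Take three binary variables, and add the single indicator $M_3$ to the regression for $X_2$. In a row that misses $X_1$ and $X_2$, the first is now imputed from rows with either value of $M_3$, and the second only from rows with the same value of $M_3$. The two regressions can imply different odds ratios between $X_1$ and $X_2$, and then no imputation agrees with both. By Theorem~\ref{thm:class}, the conflict disappears if we also add $M_3$ to the regression for $X_1$, or if we instead add $M_1$ to the regression for $X_2$.
\end{example}

\section{Sequential Imputation with Missingness Indicators}\label{sec:main}

We first define the assumption attached to a design and prove identification from correctly imputed rows. We then add an overlap condition, under which we study recovery from an arbitrary start and classify the designs. Table~\ref{tab:summary} collects the conclusions.

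\subsection{Designs and MAR Definitions}

A \emph{design} is a family $N=(N_1,\dots,N_d)$ with $N_j\subseteq[d]\setminus\{j\}$. The regression for $X_j$ uses $X_{-j}$ and the indicators in $N_j$, with all interactions. A \emph{block} is a nonempty set $S$ of variables that share the same set $N_j$, which we denote by $N_S$. Every single variable is a block, and $S\cap N_S=\emptyset$ for every block.

Let $S$ be a block and $S\subseteq m\in\M$. The \emph{stratum} of $m$ consists of the $m'\in\M$ with $m'\cap N_S=m\cap N_S$. Its members are \emph{recipients} if $S\subseteq m'$, and \emph{donors} otherwise. For a completion $q$, put
\[
\Sigma_{S,m}(q)=\sum_{m'\text{ in the stratum}}q_{m'},\qquad
D_{S,m}(q)=\sum_{m'\text{ a donor}}q_{m'}.
\]
We write $j$ for $\{j\}$ in subscripts.

\begin{definition}[$N$-MAR]
The law $p$ is \emph{$N$-MAR} if, for every block $S$ and every $m\in\M$ containing $S$,
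\[
\Prob(M=m\mid X=x,\ M\cap N_S=m\cap N_S)
\]
has a version that is free of $x_S$. That is, $p_m=\alpha_{S,m}\Sigma_{S,m}(p)$ with $\alpha_{S,m}$ free of $x_S$.
\end{definition}

For positive $p$ it suffices to check single variables, because $\Sigma_{S,m}=\Sigma_{j,m}$ for $j\in S$. Three designs give familiar conditions.
\begin{itemize}
\item If $N_j=\emptyset$ for all $j$, every nonempty set is a block, and $N$-MAR is MAR \citep{Rubin} in the form used by \citet{NSJ}.
\item If $N_j=[d]\setminus\{j\}$, the condition says that $M_j$ and $X_j$ are independent given $(X_{-j},M_{-j})$. This is NSC.
\item If $N_j=\{1,\dots,j-1\}$ and $p$ is positive, the condition says that the law of $M_j$ given $X$ and $M_1,\dots,M_{j-1}$ depends on $X$ only through the later variables and the observed earlier ones. This is the permutation model of \citet{Robins}.
\end{itemize}

\subsection{Identifiability under $N$-MAR}

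If the donors are correctly imputed, the regression of $X_S$ on $X_{-S}$ among them returns
\[
h^*_{S,m}=D_{S,m}(p)\big/I_SD_{S,m}(p).
\]

\begin{proposition}\label{prop:id}
Let $N$ be any design. If $p$ is $N$-MAR, then for every block $S$ and every $m\in\M$ containing $S$,
\[
h^*_{S,m}=p(x_S\mid x_{-S},\ M\cap N_S=m\cap N_S)=p(x_S\mid x_{-S},\ M=m).
\]
The first equality holds where $I_SD_{S,m}(p)>0$, and the second where $I_Sp_m>0$. Conversely, suppose that for all such $S$ and $m$, the density $h^*_{S,m}$ is defined and equals $p(x_S\mid x_{-S},M=m)$ wherever $I_Sp_m>0$. Then $p$ is $N$-MAR.
\end{proposition}

For the empty design, this says that MAR implies
\begin{equation}\label{eq:block}
p(x_S\mid x_{-S},\ S\not\subseteq M)=p(x_S\mid x_{-S})\qquad\text{for every nonempty }S\subseteq[d],
\end{equation}
wherever the left side is defined. The case $|S|=1$ is \eqref{eq:source}. The negative result for blocks in \citet[Proposition 2.3]{NSJ} concerns training on the rows with $S\cap M=\emptyset$, and is consistent with \eqref{eq:block}. Our donors may have imputed entries inside $S$ as well as outside it. Theorem~\ref{thm:conv} shows that neither kind has to be correct at the start.

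\paragraph{Link with the FCS algorithm.}
At the population level, the FCS step for a block $S$ maps a completion $q$ to the completion
\[
(T_Sq)_m=
\begin{cases}
(I_Sq_m)\,\dfrac{D_{S,m}(q)}{I_SD_{S,m}(q)}&\text{if }S\subseteq m,\\[2mm]
q_m&\text{otherwise.}
\end{cases}
\]
We call the fraction the \emph{kernel}, and set it to $1$ where its denominator vanishes. A \emph{schedule} is a list of blocks $S_1,\dots,S_L$, repeated periodically, such that every $m\in\M$ is the union of the listed blocks that it contains. The usual schedule is $\{1\},\dots,\{d\}$. Starting from any completion $q^0$, the FCS iterates are $q^t=T_{S_t}q^{t-1}$.

\subsection{Overlap Condition}

\begin{definition}
The observed law meets the \emph{overlap condition} if $f_m>0$ for all $m\in\M$, and $m\cap N_j\in\M$ whenever $j\in m\in\M$.
\end{definition}

The second requirement gives each recipient a donor with fewer missing entries, and implies $\emptyset\in\M$. For the empty design it says only that complete rows occur. It holds for every design if all patterns occur.

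\begin{lemma}\label{lem:fixed}
Assume overlap and fix a schedule. A completion $q$ is $N$-MAR if and only if $T_Sq=q$ for every scheduled block $S$. Any such completion is positive.
\end{lemma}

\subsection{Recovery from an Arbitrary Start}

\begin{definition}\label{def:layers}
A design is \emph{ordered} if $[d]$ can be partitioned into layers $C_1,\dots,C_K$ such that
\[
C_{<a}\subseteq N_j\subseteq C_{\le a}\qquad\text{for all }j\in C_a,
\]
where $C_{<a}=C_1\cup\dots\cup C_{a-1}$ and $C_{\le a}=C_{<a}\cup C_a$, and each layer is of one of two types:
\begin{itemize}
\item \emph{pooled}: $|C_a|\ge2$ and $N_j=C_{<a}$ for all $j\in C_a$;
\item \emph{triangular}: $C_a$ has a total order in which $k<j$ implies $k\in N_j$.
\end{itemize}
A triangular layer is \emph{full} if $N_j=C_{\le a}\setminus\{j\}$ for all $j\in C_a$. A design is \emph{layered} if it has such a partition in which every layer is pooled or full.
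\end{definition}

The MAR, NSC and permutation designs are layered. Every design with $N_j\supseteq\{1,\dots,j-1\}$ is ordered, with no pooled layer, and there are $2^{d(d-1)/2}$ of these.

\begin{theorem}\label{thm:conv}
Let $N$ be ordered, let $p$ be $N$-MAR, and let its observed law $f$ meet the overlap condition.
\begin{enumerate}
\item[(i)] The law $p$ is the only $N$-MAR completion of $f$.
\item[(ii)] Fix any schedule and any initial completion. Assume that $\delta\le p_m\le1/\delta$ for some $\delta>0$ and all $m\in\M$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $\X$ is finite;
\item[(b)] no layer is pooled;
\item[(c)] there is $B<\infty$ with $q^t_m\le B$ for all $m\in\M$ and $t\ge L$.
\end{enumerate}
Then there are $A<\infty$ and $\gamma<1$ such that
\[
\|q^t-p\|\le A\gamma^t\qquad\text{for all }t\ge 2^{d+1}L.
\]
The constants depend only on $d$, $L$ and $\delta$, and also on $|\X|$ in case (a) and on $B$ in case (c).
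\end{enumerate}
\end{theorem}

The same rate follows in total variation. In case (a), the existence of $\delta$ is automatic by Lemma~\ref{lem:fixed}. Case (b) covers continuous data under NSC and under the permutation model, with no smoothness and no assumption on the iterates. Condition (c) holds if the kernels are uniformly bounded above; see \eqref{eq:sweep}. The schedule need not respect the order of the layers.

The difficulty is that the layers are coupled in both directions, since every regression uses the current imputations of all other variables. The proof therefore follows the missingness mechanism of $q^t$. The part of this mechanism that belongs to the last layer converges, however poorly the earlier layers are imputed. The steps of the last layer then become negligible, and the argument moves to the preceding layer.

Proposition~\ref{prop:id} holds for every design, but Theorem~\ref{thm:conv} does not.

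\begin{proposition}\label{prop:counter}
Let $d=7$, $N_1=\dots=N_6=\{7\}$ and $N_7=\{1,\dots,6\}$. On a suitable finite space there are two positive $N$-MAR laws with different distributions of $X$ and the same observed law, which meets the overlap condition.
\end{proposition}

\subsection{Classification of Designs}

Theorem~\ref{thm:conv} assumes that the data follow an $N$-MAR law. Our main result determines the designs for which FCS converges whatever the true mechanism is.

\begin{theorem}\label{thm:class}
Let each $\X_j$ be finite with at least two elements. Let $\mathcal F$ be the set of observed laws with $f_m>0$ for all $m\subseteq[d]$. For a design $N$, the following are equivalent.
\begin{enumerate}
\item[(i)] $N$ is layered.
\item[(ii)] Every $f\in\mathcal F$ has an $N$-MAR completion.
\item[(iii)] Every $f\in\mathcal F$ has exactly one $N$-MAR completion, and the FCS iterates converge to it geometrically from every start and under every schedule.
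\end{enumerate}
If $N$ is not layered, there is a nonempty relatively open subset of $\mathcal F$ on which the sequence $(q^t)$ fails to converge, for every start and every schedule.
\end{theorem}

Here $t$ counts single steps. For a design that is not layered, the iterates at the ends of successive sweeps may still converge. On the open set of the theorem, the imputed law then keeps changing within each sweep, so the output depends on where the algorithm is stopped. All designs are layered for $d=2$, and $20$ of the $64$ designs are layered for $d=3$. In general, at most $(2d)^d$ of the $2^{d(d-1)}$ designs are layered.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Design & Regressions correct & Law recoverable & FCS converges for\\
 & under $N$-MAR & under $N$-MAR & every $f\in\mathcal F$\\
\midrule
Layered & yes & yes & yes\\
Ordered, not layered & yes & yes & no\\
Not ordered & yes & not always & no\\
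\bottomrule
\end{tabular}
\caption{Conclusions of Section~\ref{sec:main}, under overlap. The last column concerns categorical data.}
\label{tab:summary}
\end{table}

\section{Comparison to the Literature on Saturated Models}\label{sec:compare}

A missing data model is \emph{nonparametric saturated} if every observed law arises from exactly one full law in the model \citep{Robins}. For a layered design and a positive law, factor $\Prob(M\mid X)$ into the conditional laws of $M\cap C_a$ given $X$ and $M\cap C_{<a}$. Then $N$-MAR says that the $a$th factor is free of the missing values in earlier layers and that, as a mechanism for $X_{C_a}$, it is MAR if the layer is pooled and NSC if it is full. Without full layers of more than one variable, this is Robins' group permutation model. In general it is a sequential model in the sense of \citet{SR18}.

Theorem~\ref{thm:class} gives a converse to these constructions: on positive finite tables, they are the only saturated models that can be specified by choosing indicators in chained regressions. It also shows that ordinary FCS computes all of them, without fitting the layers one after another.

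\section{Implications for Imputation}\label{sec:impl}

\paragraph{Indicators should be chosen jointly.}
Using no indicators and using all of them both give compatible regressions, although under different assumptions. Selecting indicators separately for each regression need not give a layered design, and Example~\ref{ex:one} shows that a single added indicator can create a conflict. More flexible regressions cannot remove it, as ours are already saturated.

\paragraph{Blocks can be imputed under MAR.}
By \eqref{eq:block}, a multi-output regression is valid when it is trained on the rows that observe at least one coordinate of the block. Such steps can be mixed with single-variable steps in any schedule, and Theorem~\ref{thm:conv} still applies.

\paragraph{Layered designs give a sensitivity analysis.}
Take categorical data with no empty observed cell, and run the recursion on the empirical law, using weights in place of random draws. For a layered design the limit fits the observed table exactly, so it is the maximum likelihood estimate in the $N$-MAR model. Differences between the limits for two layered designs are therefore due entirely to their untestable assumptions.

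\section{Discussion}\label{sec:disc}

We have extended the identification result \eqref{eq:source} to blocks and to all designs, removed the need for a correct start for ordered designs, and classified the designs that always converge on categorical data. Three limitations remain.

\paragraph{Pooled layers with continuous data.}
Condition (c) of Theorem~\ref{thm:conv} is an assumption on the iterates. We do not claim that it always holds.

\paragraph{Recoverability is not classified.}
It holds for ordered designs and fails for the design of Proposition~\ref{prop:counter}. We have not determined the exact boundary.

\paragraph{Estimation error.}
Our results concern exact regressions. We do not bound the error caused by estimated regressions and random draws.

\appendix

\section{Proofs}

\subsection{Identification and Fixed Points}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Fix $S$ and a stratum, and write $\Sigma$ and $D$ for its two sums under $p$. Under $N$-MAR, $p_m=\alpha_{S,m}\Sigma$ for each recipient $m$. Hence $D=(1-\sum_m\alpha_{S,m})\Sigma$, where the sum is over the recipients. Thus $p_m$ and $D$ are multiples of $\Sigma$ by functions free of $x_S$, and normalizing in $x_S$ gives both equalities.

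Conversely, the hypothesis gives $p_m=r_mD$ for each recipient, with $r_m=I_Sp_m/I_SD$ and $0/0=0$. Then $\Sigma=(1+\sum_{m'}r_{m'})D$, so we may take $\alpha_{S,m}=r_m/(1+\sum_{m'}r_{m'})$, which is free of $x_S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Let $q$ have either property. We show $q_m>0$ by induction on $|m|$, starting from $q_\emptyset=f_\emptyset$. For a scheduled $S\subseteq m$, the pattern $m\cap N_S$ is a donor smaller than $m$, so $D=D_{S,m}(q)>0$. Either property then gives $q_m=(I_Sq_m)D/I_SD$. Hence the indicator of $\{q_m>0\}$ is free of $x_S$. These blocks cover $m$, so it is free of $x_m$, and $I_mq_m=f_m>0$ forces $q_m>0$.

This argument also shows that an $N$-MAR completion is fixed by each step. Conversely, if $q$ is fixed, the second part of the preceding proof shows that $q_m/\Sigma_{S,m}(q)$ is free of $x_S$ for each scheduled $S\subseteq m$. So $q_m/\Sigma_{j,m}(q)$ is free of $x_j$ for each $j\in m$, which suffices as $q$ is positive.
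\end{proof}

\subsection{Bounds on the Iterates}

Suppose that all kernels applied to a pattern $m$ during $L$ consecutive steps are at least $\beta\le1$, respectively at most $\beta'\ge1$. The operators $I_S$ of these steps compose to $I_m$. So after these steps
\begin{equation}\label{eq:sweep}
q_m\ge\beta^Lf_m,\qquad\text{respectively}\qquad q_m\le(\beta')^Lf_m.
\end{equation}

\begin{lemma}\label{lem:bounds}
Assume overlap and $\delta\le f_m\le1/\delta$ for $m\in\M$. Let $N$ be any design and assume (a) or (c) of Theorem~\ref{thm:conv}, or let $N$ be ordered and assume (b). Then $\beta\le q^t_m\le1/\beta$ for all $m\in\M$ and $t\ge2^{d+1}L$, where $\beta>0$ depends only on the quantities listed in that theorem.
\end{lemma}

\begin{proof}
Case (a) is contained in case (c), with $B=|\X|$. In case (c), we show by induction on $|m|$ that $q^t_m$ is bounded below for $t\ge(|m|+1)L$. This holds for $q^t_\emptyset=f_\emptyset$. The kernel for $S\subseteq m$ is at least $q^t_{m\cap N_S}/(2^dB)$, and $|m\cap N_S|<|m|$. So \eqref{eq:sweep} gives the induction step.

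In case (b), concatenate the orders of the layers. This gives an order of $[d]$ in which $k<j$ implies $k\in N_j$, and all blocks are single variables. A donor of $m$ for $j$ agrees with $m$ before $j$ and does not contain $j$, so it precedes $m$ lexicographically. Donors exist by overlap. Once all patterns preceding $m$ are bounded above and below, so are the kernels applied to $m$, and by \eqref{eq:sweep} so is $q^t_m$ after $L$ further steps. There are at most $2^d$ patterns.
\end{proof}

\subsection{The Structure of One Layer}\label{app:layer}

Let $N$ be ordered, assume overlap, and let $p$ be $N$-MAR, hence positive. If $j\ne k$ belong to one block, then $j\notin N_k$ and $k\notin N_j$. So a block with several elements lies within a pooled layer. Moreover, $m\in\M$ implies $m\cap C_{\le a}\in\M$ for each $a$. Indeed, if $j\in m\setminus C_{\le a}$, then $m\cap N_j\in\M$ is smaller than $m$ and has the same intersection with $C_{\le a}$, and we can repeat this reduction.

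Fix a layer $C_a$ and a pattern $b\in\M$ with $b\subseteq C_{<a}$. Let $c$ range over the subsets of $C_a$ for which $R=b\cup c$ belongs to $\M$. These include $c=\emptyset$. For a completion $q$, define
\[
\bar q_c=\sum_{m\in\M:\ m\cap C_{\le a}=R}q_m,\qquad
\bar q_+=\sum_c\bar q_c,\qquad
w_c=\bar q_\emptyset\,\frac{\bar p_c}{\bar p_\emptyset},
\]
where $\bar p_c$ and $\bar p_+$ are formed in the same way from $p$. Put $\pi_c=\bar q_c/\bar q_+$ and $\pi^*_c=\bar p_c/\bar p_+$. We use four facts.

\begin{enumerate}
\item[(F1)] \emph{The ratio $\bar p_c/p_R$ is free of $x_R$, and $\bar p_c/\bar p_\emptyset$ is free of $x_b$.} For $j\in R$ we have $N_j\subseteq C_{\le a}$. So the patterns summed in $\bar p_c$ are recipients in one stratum for $j$, and their ratios are free of $x_j$. For $j\in b$ we have $N_j\subseteq C_{<a}$, and the same holds for all $m$ with $m\cap C_{<a}=b$.

\item[(F2)] \emph{A step $T_S$ with $S\subseteq C_{\le a}$ leaves $\bar q_c$ unchanged if $S\not\subseteq R$. Otherwise it replaces $\bar q_c$ by $(I_S\bar q_c)\kappa$, where $\kappa$ is the kernel for $R$.} This holds because $S\cup N_S\subseteq C_{\le a}$. If $S\subseteq b$, then $\kappa$ is the same for all $c$. If $S\subseteq c$, then $D_{S,R}(q)$ is the sum of the $\bar q_{c'}$ with $S\not\subseteq c'$ and $c'\cap N_S=c\cap N_S$.

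\item[(F3)] \emph{If $C_a$ is pooled, then $\pi^*_c$ is free of $x_R$.} For $x_b$ this follows from (F1). For $j\in c$ it follows from $N$-MAR, since $\Sigma_{j,R}(p)=\bar p_+$.

\item[(F4)] \emph{If $C_a$ is triangular and $j\in c$, then $D_{j,R}(p)/\bar p_c$ is free of $x_j$, and every $c'$ that occurs in $D_{j,R}$ precedes $c$ lexicographically.} The first claim follows from the proof of Proposition~\ref{prop:id}. The second holds because $c'$ agrees with $c$ before $j$ and does not contain $j$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:conv}(i)}

Let $q$ be another $N$-MAR completion. It is positive, and (F1), (F3) and (F4) hold for $q$ as well. Put $u_m=q_m/p_m$. We prove by downward induction on $a$ that
\begin{equation}\label{eq:H}
u_m=u_{m\cap C_{\le a}}\qquad\text{for all }m\in\M.
\end{equation}
This is trivial for $a=K$. For $a=0$ it says $u_m=u_\emptyset=1$, which is the claim.

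Assume \eqref{eq:H} for some $a\ge1$, and fix $b$ as above. Then $\bar q_c=u_R\bar p_c=q_R\,\bar p_c/p_R$. By (F1) and $I_Rq_R=I_Rp_R$, we get $I_R\bar q_c=I_R\bar p_c$. The case $c=\emptyset$, together with (F1), gives $I_bw_c=I_b\bar p_c$. Therefore
\begin{equation}\label{eq:match}
I_R\bar q_c=I_R\bar p_c=I_Rw_c.
\end{equation}
It suffices to show $\bar q_c=w_c$ for all $c$. This means $u_{b\cup c}=u_b$, and gives \eqref{eq:H} for $a-1$.

Suppose $C_a$ is pooled. By (F3) and \eqref{eq:match}, the nonpositive functions $\log\pi_c$ and $\log\pi^*_c$ have the same integrals against $\bar q_c$ as against $\bar p_c$. These integrals are finite, because an entropy on at most $2^d$ points is bounded. Hence
\[
0\le\int\bar q_+\KL(\pi\|\pi^*)\,d\mu=-\int\bar p_+\KL(\pi^*\|\pi)\,d\mu\le0,
\]
where $\KL$ is the Kullback--Leibler divergence between probability vectors. So $\pi=\pi^*$, which gives $\bar q_c=w_c$.

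Suppose $C_a$ is triangular. We use lexicographic induction on $c$, the case $c=\emptyset$ being trivial. By (F1) for $p$ and $q$, the function $\lambda=\bar q_c/w_c$ is free of $x_b$. For $j\in c$, the induction hypothesis gives $D_{j,R}(q)=w_cD_{j,R}(p)/\bar p_c$. Thus
\[
\lambda=\frac{\bar q_c}{D_{j,R}(q)}\cdot\frac{D_{j,R}(p)}{\bar p_c},
\]
which is free of $x_j$ by (F4). So $\lambda$ is free of $x_R$, and $I_R\bar q_c=\lambda I_Rw_c$. By \eqref{eq:match}, $\lambda=1$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}(ii)}

By Lemma~\ref{lem:bounds}, after discarding the first $2^{d+1}L$ steps, all $q^t_m$ are uniformly bounded above and below. We write $A$ and $\beta$ for large and small positive constants, and $\varepsilon_t$ for a nonnegative sequence bounded by $A\gamma^t$ with $\gamma<1$. They may change from line to line, and all constants depend only on the quantities in the theorem. Write $g^t\approx h^t$ if $\|g^t-h^t\|\le\varepsilon_t$. This relation is preserved by sums, by the operators $I_S$, by products of uniformly bounded functions, and by quotients of such functions with denominators uniformly bounded below.

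Put $u^t_m=q^t_m/p_m$. We prove by downward induction on $a$ that
\begin{equation}\label{eq:Happrox}
u^t_m\approx u^t_{m\cap C_{\le a}}\qquad\text{for all }m\in\M.
\end{equation}
The case $a=K$ is trivial, and the case $a=0$ is the theorem. Assume \eqref{eq:Happrox} for some $a\ge1$, and fix $b$. Then $\bar q^t_c\approx u^t_R\bar p_c$. The derivation of \eqref{eq:match} used (F1) only for $p$, so it now yields
\begin{equation}\label{eq:matchapprox}
I_R\bar q^t_c\approx I_Rw^t_c.
\end{equation}
As before, it suffices to prove $\bar q^t_c\approx w^t_c$ for all $c$.

\paragraph{Steps in later layers are negligible.}
Let $S$ lie in a layer after $C_a$, and let $S\subseteq m$. Since $N_S\supseteq C_{\le a}$, all donors of $m$ agree with $m$ on $C_{\le a}$. By \eqref{eq:Happrox},
\[
D_{S,m}(q^t)\approx u^t_mD_{S,m}(p)=q^t_m\,D_{S,m}(p)/p_m.
\]
The last ratio is free of $x_S$. So the kernel is $\approx q^t_m/I_Sq^t_m$, and
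\begin{equation}\label{eq:later}
T_Sq^t\approx q^t.
\end{equation}

\paragraph{Triangular layers.}
We use lexicographic induction on $c$. The case $c=\emptyset$ is trivial. Fix $c\ne\emptyset$, put $\lambda^t=\bar q^t_c/w^t_c$, and let $S=S_{t+1}$. We claim that
\begin{equation}\label{eq:average}
\lambda^{t+1}\approx\frac{I_S(w^t_c\lambda^t)}{I_Sw^t_c}\quad\text{if }S\subseteq R,
\qquad\lambda^{t+1}\approx\lambda^t\quad\text{otherwise.}
\end{equation}
If $S\subseteq b$, the common kernel in (F2) cancels from $\bar q^{t+1}_c/\bar q^{t+1}_\emptyset$, and (F1) gives the first relation with equality. If $S=\{j\}\subseteq c$, then $w^{t+1}_c=w^t_c$. The induction hypothesis gives $D_{j,R}(q^t)\approx w^t_cD_{j,R}(p)/\bar p_c$, so by (F4) the kernel is $\approx w^t_c/I_jw^t_c$. This again gives the first relation. The second follows from (F2) and \eqref{eq:later}.

Composing \eqref{eq:average} over $L$ steps gives $\lambda^{t+L}=G_t\lambda^t+e_t$ with $\|e_t\|\le\varepsilon_t$. Here $G_t$ is a product of weighted averaging operators over blocks that cover $R$. It is linear and positive, and it fixes functions free of $x_R$. As the weights are bounded above and below, there is $\beta\in(0,1)$ with
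\[
\beta I_Rg\le G_tg\le\beta^{-1}I_Rg\qquad\text{for all }g\ge0.
\]
Let $\osc g$ be the essential oscillation of $g$ in $x_R$, a function of $x_{-R}$. The lower bound gives Doeblin's inequality $\osc G_tg\le(1-\beta)\osc g$. The upper bound gives $\osc G_tg\le2\beta^{-1}I_R|g|$. Since $|g-I_Rg|\le\osc g$, any product $G$ of $n\ge1$ of these operators satisfies
\[
\|(1-I_R)Gg\|\le2\beta^{-1}(1-\beta)^{n-1}\|g\|.
\]
Unroll the recursion for $\lambda^t$, and apply this bound to the initial term and to each error $e_s$. The result is a convolution of two geometric sequences, so $\lambda^t\approx I_R\lambda^t$. By \eqref{eq:matchapprox},
\[
I_Rw^t_c\approx I_R(w^t_c\lambda^t)\approx(I_R\lambda^t)\,I_Rw^t_c.
\]
Hence $\lambda^t\approx I_R\lambda^t\approx1$, as required.

\paragraph{Pooled layers.}
We combine the entropy argument of \citet{ZN} with an error bound, following a standard scheme for linear convergence of descent methods \citep{LuoTseng}. Put
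\[
g^t_c=\log\frac{\pi^t_c}{\pi^*_c},\qquad
\Phi_t=\sum_c\int\bar q^t_cg^t_c\,d\mu=\int\bar q^t_+\KL(\pi^t\|\pi^*)\,d\mu.
\]
Pinsker's inequality gives $\|\pi^t-\pi^*\|^2\le A\Phi_t$. Since $\bar q^t_c-w^t_c=\bar q^t_\emptyset(\pi^t_c/\pi^t_\emptyset-\pi^*_c/\pi^*_\emptyset)$, it follows that
\begin{equation}\label{eq:control}
\|\bar q^t_c-w^t_c\|\le A\sqrt{\Phi_t}.
\end{equation}
So it suffices to show that $\Phi_t$ decays geometrically.

Let $S=S_{t+1}\subseteq C_{\le a}$. If $S\subseteq b$ or $S\subseteq C_a$, then by (F2) all $c$ with $S\subseteq b\cup c$ receive the same kernel $\kappa$, and $\bar q^{t+1}_+=(I_S\bar q^t_+)\kappa$. In the second case this uses that the remaining $\bar q^t_c$ sum to the donor density $D=(I_SD)\kappa$. Consequently,
\begin{equation}\label{eq:free}
\pi^{t+1}_c=I_S\bar q^t_c/I_S\bar q^t_+\quad\text{is free of $x_S$ whenever }S\subseteq R.
\end{equation}
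For such $c$, the function $g^{t+1}_c$ is free of $x_S$ by (F3), and $I_S\bar q^{t+1}_c=I_S\bar q^t_c$. For all other $c$ we have $\bar q^{t+1}_c=\bar q^t_c$. Thus every step with $S\subseteq C_{\le a}$ satisfies $\Phi_{t+1}=\sum_c\int\bar q^t_cg^{t+1}_c\,d\mu$, and
\[
\Phi_t-\Phi_{t+1}=\int\bar q^t_+\KL(\pi^t\|\pi^{t+1})\,d\mu\ge\beta\|\pi^{t+1}-\pi^t\|^2.
\]
By \eqref{eq:later}, a step in a later layer changes $\Phi_t$ and $\pi^t$ by at most $\varepsilon_t$. With $\Delta_t^2=\sum_{s=t}^{t+L-1}\|\pi^{s+1}-\pi^s\|^2$, we obtain
\begin{equation}\label{eq:descent}
\beta\Delta_t^2\le\Phi_t-\Phi_{t+L}+\varepsilon_t.
\end{equation}

Next we bound $\Phi_t$ in terms of $\Delta_t$. Each scheduled $S\subseteq R$ is used within the next $L$ steps. By \eqref{eq:free}, $g^t_c$ is therefore within $A\Delta_t$ of a function free of $x_S$, so $\|(1-I_S)g^t_c\|\le A\Delta_t$. These projections compose to $I_R$, and telescoping gives $\|(1-I_R)g^t_c\|\le A\Delta_t$. Moreover,
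\[
\sum_cw^t_cg^t_c=-(\bar q^t_\emptyset/\pi^*_\emptyset)\KL(\pi^*\|\pi^t)\le0.
\]
Split $g^t_c$ into $(1-I_R)g^t_c$ and $I_Rg^t_c$. Using \eqref{eq:control} for the first part and \eqref{eq:matchapprox} for the second,
\[
\Phi_t\le\sum_c\int(\bar q^t_c-w^t_c)g^t_c\,d\mu\le A\sqrt{\Phi_t}\,\Delta_t+\varepsilon_t.
\]
Hence $\Phi_t\le A\Delta_t^2+\varepsilon_t$. With \eqref{eq:descent} this gives $\Phi_{t+L}\le(1-\beta)\Phi_t+\varepsilon_t$. As $\Phi_t$ is uniformly bounded, it decays geometrically. This completes the induction on $a$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

Clearly (iii) implies (ii).

\paragraph{(i) implies (iii).}
By Theorem~\ref{thm:conv}, it suffices to construct a positive $N$-MAR completion. We follow the sequential construction of \citet{SR18}. We show by induction on $a$ that every positive observed law whose patterns are exactly the subsets of $C_{\le a}$ has such a completion. The case $a=0$ is trivial.

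For $a\ge1$, fix $b\subseteq C_{<a}$. We first find positive functions $\pi_{b,c}$, $c\subseteq C_a$, that are free of $x_b$, sum to one over $c$, and satisfy
\begin{equation}\label{eq:fit}
I_c\big(f_b\,\pi_{b,c}/\pi_{b,\emptyset}\big)=f_{b\cup c}.
\end{equation}

If $C_a$ is pooled, we use a likelihood argument, as in \citet{GLR}. Maximize $\sum_c\int f_{b\cup c}\log\pi_{b,c}\,d\mu$ over nonnegative functions that sum to one, with $\pi_{b,c}$ free of $x_{b\cup c}$. A maximizer exists by compactness, and it is positive because $f$ is. For $c\ne\emptyset$, we may add any small function free of $x_{b\cup c}$ to $\pi_{b,c}$ and subtract it from $\pi_{b,\emptyset}$. The first-order condition is $f_{b\cup c}/\pi_{b,c}=I_c(f_b/\pi_{b,\emptyset})$, which is \eqref{eq:fit}.

If $C_a$ is full, we use the recursion of \citet{SR17}. For nonempty $c\subseteq C_a$, in order of size, put
\[
\lambda_c=f_{b\cup c}\Big/I_c\Big(f_b\prod_{\emptyset\ne e\subsetneq c}\lambda_e\Big),
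\]
which is free of $x_{b\cup c}$. Let $\pi_{b,c}$ be proportional, as a function of $c$, to $\prod_{\emptyset\ne e\subseteq c}\lambda_e$. Then \eqref{eq:fit} holds, and $\pi_{b,c}/\pi_{b,c\setminus\{j\}}$ is free of $x_j$ for each $j\in c$.

In both cases, $\tilde f_b=f_b/\pi_{b,\emptyset}$ is free of $x_b$. By \eqref{eq:fit}, the family $(\tilde f_b)$ has total mass one, so it is an observed law on the subsets of $C_{<a}$. Let $\tilde p$ be its completion from the induction hypothesis, and put $p_{b\cup c}=\tilde p_b\pi_{b,c}$. By \eqref{eq:fit}, $p$ is a completion of $f$. For $j\in b$,
\[
p_{b\cup c}/\Sigma_{j,b\cup c}(p)=\pi_{b,c}\,\tilde p_b/\Sigma_{j,b}(\tilde p),
\]
which is free of $x_j$. For $j\in c$, the left side equals $\pi_{b,c}$ in a pooled layer and $\pi_{b,c}/(\pi_{b,c}+\pi_{b,c\setminus\{j\}})$ in a full one. Both are free of $x_j$. So $p$ is $N$-MAR.

\paragraph{(ii) implies (i).}
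Write $j\prec k$ if $j\in N_k$ and $k\notin N_j$. We first show that, for distinct $j,k,l$,
\begin{equation}\label{eq:triple}
l\in N_k\setminus N_j\quad\Longrightarrow\quad j\prec k.
\end{equation}
Relabel so that $(j,k,l)=(1,2,3)$ and $0,1\in\X_1\cap\X_2$. We write patterns without braces. Let $s(x)=1+\mathbf 1\{x_1=x_2=1\}$ and, for small $\eta>0$, let
\[
f_\emptyset=1,\qquad f_3=s,\qquad f_1=f_{23}=\eta,\qquad f_m=\eta^2\ \text{ for all other }m.
\]
We omit the normalizing constant, which plays no role. Let $q$ be any $N$-MAR completion, and abbreviate $D_{j,m}=D_{j,m}(q)$. By Lemma~\ref{lem:fixed}, $q$ is positive and fixed by every $T_j$. As $\X$ is finite, $q_m\le|\X|f_m$. All estimates below are uniform in $x$ as $\eta\to0$.

We use the classical fact that compatible conditionals have the same odds ratios \citep[cf.][]{Arnold}. Fix a value $z$ of $(x_3,\dots,x_d)$, and for positive $g$ put
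\[
\theta(g)=\frac{g(1,1,z)\,g(0,0,z)}{g(1,0,z)\,g(0,1,z)}.
\]
For $j\in m\cap\{1,2\}$, the ratio $q_m/D_{j,m}$ is free of $x_j$, so $\theta(q_m)=\theta(D_{j,m})$. We now examine four patterns.

\emph{Pattern $3$.} Here $D_{3,3}=1+O(\eta)$, so $q_3=s+O(\eta)$.

\emph{Pattern $1$.} Since $3\notin N_1$, both $\emptyset$ and $3$ are donors, and $D_{1,1}=1+s+O(\eta)$. So $q_1$ has exact order $\eta$, and $\theta(q_1)\to3/2$.

\emph{Pattern $23$.} Since $3\in N_2$, the pattern $3$ is a donor for $X_2$ and $\emptyset$ is not. So $D_{2,23}=s+O(\eta)$, the kernel for $X_2$ is bounded below, and $\theta(q_{23})\to2$. The kernel for $X_3$ is also bounded below. If $2\notin N_3$, this holds because $\emptyset$ is a donor. If $2\in N_3$, all donors contain $2$ and not $3$, so their densities are $O(\eta^2)$. One of them is the pattern $2$, whose density has exact order $\eta^2$ because $\emptyset$ is among its own donors. By \eqref{eq:sweep}, $q_{23}$ therefore has exact order $\eta$.

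\emph{Pattern $12$.} If $2\notin N_1$, then $D_{1,12}=D_{1,1}$. Otherwise $D_{1,12}=q_{23}+O(\eta^2)$. If $1\notin N_2$, then $D_{2,12}=1+O(\eta)$. Otherwise $D_{2,12}=q_1+O(\eta^2)$. Hence
\[
\theta(D_{1,12})\to\begin{cases}3/2&\text{if }2\notin N_1,\\2&\text{if }2\in N_1,\end{cases}
\qquad
\theta(D_{2,12})\to\begin{cases}1&\text{if }1\notin N_2,\\3/2&\text{if }1\in N_2.\end{cases}
\]
Both quantities equal $\theta(q_{12})$. So $2\notin N_1$ and $1\in N_2$, which proves \eqref{eq:triple}.

It remains to deduce that $N$ is layered. Let $j\ne k$. By \eqref{eq:triple}, $N_k\setminus\{j\}\subseteq N_j\setminus\{k\}$ unless $j\prec k$. If $j\prec k$, then $k\prec j$ fails, so $N_j\subseteq N_k\setminus\{j\}$ and $|N_j|<|N_k|$. If neither $j\prec k$ nor $k\prec j$, then
\begin{equation}\label{eq:twins}
N_j\setminus\{k\}=N_k\setminus\{j\}\qquad\text{and}\qquad(j\in N_k\iff k\in N_j),
\end{equation}
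so $|N_j|=|N_k|$. Thus $j\prec k$ exactly when $|N_j|<|N_k|$. Take as layers the level sets of $j\mapsto|N_j|$, in increasing order. Then $C_{<a}\subseteq N_j\subseteq C_{\le a}$ for $j\in C_a$. Call a pair $\{j,k\}$ within a layer linked if $j\in N_k$. By \eqref{eq:twins} this is well defined, and two pairs of the layer that share an element are either both linked or both unlinked. So either all pairs in the layer are linked or none is, and the layer is full or pooled.

\paragraph{Failure of convergence.}
On a finite space, $N$-MAR is equivalent to the polynomial equations $q_m\,I_S\Sigma_{S,m}(q)=\Sigma_{S,m}(q)\,I_Sq_m$. The $N$-MAR laws therefore form a compact set, and so do their observed laws. The complement of the latter set in $\mathcal F$ is relatively open, and it is nonempty if $N$ is not layered. Take $f$ in this complement, and suppose $q^t\to q$. By Lemma~\ref{lem:bounds}, $q$ is positive, so each $T_S$ is continuous at $q$. Each scheduled block recurs infinitely often, so $T_Sq=q$. By Lemma~\ref{lem:fixed}, $q$ is an $N$-MAR completion of $f$, a contradiction. \qed

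\subsection{Proof of Proposition~\ref{prop:counter}}

Index the first six variables by $i=(k,\epsilon)\in\{1,2,3\}\times\{\pm1\}$. Let $x_i=(x_{i,l})_{l\in\{1,2,3\}\setminus\{k\}}\in\{\pm1\}^2$, and let $x_7=z\in\{\pm1\}^3$. Put
\[
y_l=\prod_{i=(k,\epsilon):\ k\ne l}x_{i,l},\qquad\sigma=y_1+y_2+y_3.
\]
Then $y_k$ is free of $x_{(k,\epsilon)}$. As $x_{(k,\epsilon)}$ runs through its four values, so does $(y_l)_{l\ne k}$.

The patterns are $c$ and $c\cup\{7\}$, where $c$ is empty or consists of one index $i$. This family meets the second requirement of the overlap condition. Define the positive functions
\[
\pi_\emptyset=\frac1{28},\qquad
\pi_{(k,\epsilon)}=\frac9{28}\cdot\frac{1+0.99\,\epsilon z_k}{2},\qquad
\tau_\emptyset=30-9\sigma,\qquad
\tau_{(k,\epsilon)}=30+y_k+7\epsilon.
\]
Then $\sum_c\pi_c=1$. In $v=\sum_c\pi_c\tau_c$ the terms in $\sigma$ cancel, so $v$ depends on $z$ only.

Let $\omega(y)=3$ if $|\sigma|=3$, and $\omega(y)=119$ otherwise. Let $h_k(y)$ equal $1/3$, $1/119$ or $69/119$ according as $y_k\sigma$ equals $3$, $1$ or $-1$. Let $\nu(z\mid y)$ be the law of three independent signs with means $y_k(2h_k-1)/0.99$. These means lie in $(-1,1)$, so $\nu>0$. Under $\nu$, the mean of $\pi_{(k,\epsilon)}$ is $9h_k/28$ if $\epsilon=y_k$, and $9(1-h_k)/28$ otherwise. Up to a common normalizing constant, define
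\[
p_c=p'_c=p_{c\cup\{7\}}=\omega\,\nu\,\pi_c\tau_\emptyset,\qquad
p'_{c\cup\{7\}}=\omega\,\nu\,\pi_c\tau_c.
\]

Both laws are $N$-MAR. For $j=i$, the conditional probability in the definition is $\pi_i$ or $\pi_i\tau_i/v$, and both are free of $x_i$. For $j=7$, it is $1/2$ or $\tau_c/(\tau_c+\tau_\emptyset)$, and both are free of $z$.

The two laws differ only in the patterns $\{i,7\}$. For $i=(k,\epsilon)$,
\[
\tau_i-\tau_\emptyset=y_k\,(1+7\epsilon y_k+9y_k\sigma).
\]
As $x_i$ varies, $y_k\sigma$ takes the values $3,1,1,-1$. Summing $p'_{\{i,7\}}-p_{\{i,7\}}$ over $z$ and $x_i$ therefore gives $9y_k/28$ times
\[
\begin{cases}
1\cdot35+2\cdot1\cdot17-69\cdot1=0&\text{if }\epsilon=y_k,\\
2\cdot21+2\cdot118\cdot3-50\cdot15=0&\text{if }\epsilon=-y_k.
\end{cases}
\]
So the observed laws, and hence the total masses, agree. The two densities of $X$ differ by $\omega\nu(v-\tau_\emptyset)$. This is not identically zero, because $v$ depends only on $z$ while $\tau_\emptyset$ varies with $\sigma$. \qed

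\end{document}
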